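\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\def\X{\mathcal X}\def\Z{\mathcal Z}\def\W{\mathcal W}\def\U{\mathcal U}
\def\N{\mathcal N}\def\D{\mathcal D}\def\G{\mathcal G}
\def\dist{\operatorname{dist}}\def\diag{\operatorname{diag}}\def\re{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Inertia Beyond One Half in Triple Nonconvex Nonsmooth Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu's triple nonconvex nonsmooth rank (TNNR) algorithm recovers a low rank tensor by inertial reweighted thresholding. Its iterates were shown to converge when the penalty has a Lipschitz derivative and the inertia is below $1/2$, the usual limit for a nonconvex proximal step. We pass this limit without changing the algorithm. Under the Kurdyka--{\L}ojasiewicz (KL) property, we prove that every inertia below $1$ is admissible for Yu's penalties. For the non-Lipschitz penalty $s^p$, whose proximal map is discontinuous, every inertia up to $1/2+\eta_p$ is admissible, where $\eta_p>0$ depends only on $p$. Periodic orbits show that inertia $1-p/25$ is not. More generally, a semialgebraic penalty in our class admits the full range if and only if its slope at the origin is finite. The larger range gives provable acceleration. For smoothness constant $L$ and weak convexity bound $\gamma\le L/36$, constant parameters lower the iteration complexity from order $L\epsilon^{-2}$ to order $\sqrt{L\gamma}\,\epsilon^{-2}$.
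\end{abstract}

\begin{IEEEkeywords}
Low rank tensor recovery, iterative reweighting, inertial proximal method, KL property, periodic orbit.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a low rank tensor from incomplete data is a basic task in image and video processing. A common model penalizes the singular values of the frontal slices in the Fourier domain, following the tensor singular value decomposition (t-SVD) \cite{KM}. Concave penalties shrink large singular values less than the nuclear norm does, and they are usually handled by iterative reweighting \cite{Lu,ZGQ}.

Yu \cite{Yu} nested three concave functions, so that slices and singular values both receive adaptive weights. He solved the resulting TNNR problem by a method with two inertial parameters $\theta_1^t,\theta_2^t$ and step size $1/\mu^t$, modelled on \cite{WL}. His main result \cite[Theorem 3.3]{Yu} says that, under a KL assumption, the iterates have finite length and converge to a critical point. It has three limitations. It needs $\theta_1^t<1/2$, $\theta_2^t\le1/2$, a nonincreasing $\mu^t$ and a constant product $\mu^t\theta_1^t$. It needs a Lipschitz derivative, which excludes the penalty $s^{2/3}$ used in the experiments of \cite{Yu}. Finally, it does not show that inertia helps.

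The bound $1/2$ is standard for a nonconvex proximal step \cite{BCL,Ochs,Las}. It also appears in the reweighted Schatten-$p$ method of Wang, Wang and Yang \cite{WWY}. Their proximal term is split evenly between the current and the extrapolated point, so their effective $\theta_1$ is below $1/2$. For a general nonconvex term the bound cannot be raised: with inertia in $(1/2,1)$, projection onto the vertices of a regular polygon with many sides can circle forever. Inertia up to $1$ is known for a fixed convex or weakly convex term \cite{Ochs,Las} and for reweighted $\ell_1$ methods \cite{YP}. Large inertia is also allowed when a test on the objective can reject the extrapolation \cite{LL,PN}. These results do not cover TNNR. It has no such test, and its weighted penalties change at each step and are in general not weakly convex. Our contributions are the following.
\begin{itemize}
\item[(1)] We prove convergence beyond $1/2$. For the penalties of \cite{Yu}, every $\theta_1<1$ is admissible, under an explicit condition that contains Yu's (Theorem \ref{thm:main}). For $s^p$, where the objective itself is not weakly convex, every $\theta_1\le1/2+\eta_p$ is admissible, uniformly in the tensor size and the regularization parameter (Theorem \ref{thm:power}). The second result also covers inertial Schatten-$p$ thresholding without reweighting.
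\item[(2)] We prove that inertia near $1$ improves the order of the iteration complexity, which no parameters allowed in \cite{Yu} can do (Theorem \ref{thm:acc}).
\item[(3)] We construct periodic orbits for penalties with infinite slope at zero (Theorem \ref{thm:cycle}). This determines which semialgebraic penalties in our class admit all $\theta_1<1$ (Corollary \ref{cor}).
\end{itemize}
Section II fixes the notation. Section III states the convergence results, and Section IV shows their limits. The longer proofs are in the appendices.

\section{Notations and Preliminaries}
\subsection{Notations}
For $\X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar X^{(k)}$ be the $k$-th frontal slice of its discrete Fourier transform (DFT) along the third mode. We call these complex matrices the \emph{slices} of $\X$. Unmarked norms are Euclidean, and
\[
\ip{\X}{\U}=\frac1{n_3}\sum_{k=1}^{n_3}\re\ip{\bar X^{(k)}}{\bar U^{(k)}}.
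\]
Estimates for slices therefore pass to tensors by averaging over $k$. Put $r=\min\{n_1,n_2\}$. The vector $\sigma(A)\in\mathbb R^r$ lists the singular values of $A$ in nonincreasing order. The letters $c,C$ denote positive constants that do not depend on the iteration and may change from line to line.

\subsection{Singular Values and the KL Property}
We use two classical facts \cite{HJ}. Von Neumann's inequality states that $\re\ip AB\le\ip{\sigma(A)}{\sigma(B)}$. Equality holds if and only if $A=U\diag(\sigma(A))V^*$ and $B=U\diag(\sigma(B))V^*$ for the same $U,V$ with orthonormal columns. In particular, $\|\sigma(A)-\sigma(B)\|\le\|A-B\|$. Mirsky's theorem gives $\sum_{i\ge l}\sigma_i(A)\le\|A-B\|_*$ whenever $\operatorname{rank}B<l$, where $\|\cdot\|_*$ is the nuclear norm.

We write $\hat\partial$ and $\partial$ for the Fr\'echet and limiting subdifferentials. A point is critical for $F$ if $0\in\partial F$ there. Let $F$ be a continuous KL function that equals $F^\star$ on a compact set of critical points. By \cite[Lemma 6]{BST}, there are $\eta>0$ and a continuous concave $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\eta)$, such that
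\begin{equation}\label{KL}
\varphi'(F(\X)-F^\star)\dist(0,\partial F(\X))\ge1
\end{equation}
for all $\X$ near that set with $0<F(\X)-F^\star<\eta$. Continuous semialgebraic functions are KL functions \cite{BST}.

\section{TNNR Minimization with Large Inertia}
\subsection{Problem Formulation}
Let $\lambda>0$, $\Lambda=\lambda n_3$ and $\psi=\rho_1\circ\rho$. The TNNR problem is to minimize $F=R+f$, where
\[
R(\X)=\frac1{n_3}\sum_{k=1}^{n_3}\Psi\big(\sigma(\bar X^{(k)})\big),\qquad
\Psi(x)=\Lambda\rho_2\Big(\sum_{i=1}^r\psi(x_i)\Big).
\]
We write $\rho_0=\rho$. The next assumption is always in force.

\begin{assumption}\label{a:rho}
Each $\rho_j$ is continuous and concave on $[0,\infty)$, vanishes at $0$, and has a positive derivative on $(0,\infty)$. With $\rho_j'(0):=\rho_j'(0+)\in(0,\infty]$, the function $\rho_j'$ is locally Lipschitz on the set where it is finite.
\end{assumption}

The condition $\rho_j(0)=0$ is a normalization. It can be arranged by shifting values and arguments, which changes $F$ by a constant and leaves the algorithm unchanged.

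Suppose that each $\rho_j'$ is finite and $L_j$-Lipschitz on $[0,\infty)$, as in \cite{Yu}. We then put $s_j=\rho_j'(0)$ and
\[
\ell_0=\Lambda s_1s_2L_0,\qquad \ell_1=\Lambda s_0^2s_2L_1,\qquad
\ell_2=\Lambda r s_0^2s_1^2L_2,\qquad \ell=\ell_0+3\ell_1 .
\]
In all other cases we put $\ell=\infty$.

\subsection{The Inertial Reweighted Algorithm}
Define the following quantities with values in $(0,\infty]$:
\[
\alpha(x)=\rho_2'\Big(\sum_i\psi(x_i)\Big),\quad \beta_i(x)=\rho_1'(\rho(x_i)),\quad
w_i(x)=\Lambda\alpha(x)\beta_i(x),\quad q_i(x)=w_i(x)\rho'(x_i).
\]
If $\bar X^{(k,t)}$ are the slices of $\X^t$, the weighted penalty at step $t$ is
\[
R_t(\X)=\frac1{n_3}\sum_{k,i}w_i\big(\sigma(\bar X^{(k,t)})\big)\,\rho\big(\sigma_i(\bar X^{(k)})\big).
\]
We use $\infty\cdot0=0$, so an infinite weight forces a zero singular value. Put $\Delta_t=\X^t-\X^{t-1}$ and $d_t=\|\Delta_t\|$. From any pair $\X^{-1},\X^0$, the algorithm of \cite{Yu} computes
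\begin{equation}\label{alg}
\begin{gathered}
\Z^t=\X^t+\theta_2^t\Delta_t,\qquad \W^t=\X^t+\theta_1^t\Delta_t-\nabla f(\Z^t)/\mu^t,\\
\X^{t+1}\in\operatorname*{argmin}_{\X}\ R_t(\X)+\frac{\mu^t}2\|\X-\W^t\|^2 .
\end{gathered}
\end{equation}
The sequences $\theta_1^t,\theta_2^t\ge0$ and $\mu^t>0$ are always assumed bounded.

\subsection{Convergence Analysis}
\begin{assumption}\label{a:f}
The gradient $\nabla f$ is $L_f$-Lipschitz with $L_f>0$, and $F$ is a coercive KL function.
\end{assumption}

Fix $l_f\in[0,L_f]$ such that $f+\frac{l_f}2\|\cdot\|^2$ is convex. The choice $l_f=L_f$ is always valid.

\begin{assumption}\label{a:par}
We have $\inf_t(a_t-b_{t+1})>0$, where
\[
a_t=2\mu^t-\min\{\mu^t,\ell\}-L_f-|\mu^t\theta_1^t-L_f\theta_2^t|,\qquad
b_t=|\mu^t\theta_1^t-L_f\theta_2^t|+(L_f+l_f)(\theta_2^t)^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:rho}--\ref{a:par}, every sequence generated by \eqref{alg} satisfies $\sum_t\|\X^{t+1}-\X^t\|<\infty$ and converges to a critical point of $F$.
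\end{theorem}

\begin{remark}
If $\mu^t\equiv\mu$, $\theta_1^t\in[0,\theta]$ and $\theta_2^t\in[0,1]$, then
\begin{equation}\label{simple}
a_t-b_{t+1}\ge2\mu(1-\theta)-\min\{\mu,\ell\}-5L_f .
\end{equation}
So for $\ell<\infty$ every $\theta<1$ is admissible once $\mu>(\ell+5L_f)/(2-2\theta)$. For constant parameters with $\mu\theta_1\ge L_f\theta_2$, Assumption \ref{a:par} is exactly
\begin{equation}\label{const}
2\mu(1-\theta_1)>\min\{\mu,\ell\}+L_f(1-\theta_2)^2+l_f\theta_2^2 .
\end{equation}
At $\theta_2=0$ this has the form of Ochs's conditions for a fixed penalty \cite{Ochs}.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 3.3]{Yu}. There $\mu^t$ is nonincreasing, $\theta_2^t\le1/2$, $\mu^t\theta_1^t\ge L_f\theta_2^t$, and $\mu^t(1-\theta_1^t-\theta_1^{t+1}-\varepsilon)\ge L_f(1-\theta_2^t)$ for some $\varepsilon>0$. These give $\mu^t\ge L_f$, $b_t\le\mu^t\theta_1^t$ and $a_t\ge\mu^t(\theta_1^{t+1}+\varepsilon)$. Hence $a_t-b_{t+1}\ge\varepsilon L_f$. The KL property assumed there for $F(\X)+\delta\|\X-\U\|^2$ gives that of $F$ on setting $\U=\X$.
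\end{remark}

For $s^p$ we have $\ell=\infty$, and \eqref{simple} covers only $\theta<1/2$. The next theorem goes further. Its proof shows that the inequalities behind the bound $1/2$ cannot all be nearly tight at three consecutive steps.

\begin{theorem}\label{thm:power}
For each $p\in(0,1)$ there is $\eta_p>0$, depending only on $p$, with the following property. Let $\rho(s)=s^p$, let $\rho_1=\rho_2$ be either $s^p$ or $s$, and let Assumption \ref{a:f} hold. If
\[
\theta_1^t\equiv\theta_1\in[0,\tfrac12+\eta_p],\qquad \theta_2^t\in[0,1],\qquad \mu^t\equiv\mu\ge L_f/\eta_p,
\]
then every sequence generated by \eqref{alg} has finite length and converges to a critical point of $F$.
\end{theorem}

We next quantify the benefit of large inertia. Let $\ell<\infty$, and fix $\gamma>0$ with $\gamma\ge l_f+\ell_0+\ell_1+\ell_2$. By Lemma \ref{l:sub}, $F+\frac\gamma2\|\cdot\|^2$ is convex. The Moreau envelope
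\[
e(\X)=\min_{\U}\ F(\U)+\gamma\|\U-\X\|^2
\]
is then differentiable, the minimizer $\hat\X$ is unique, and $\nabla e(\X)=2\gamma(\X-\hat\X)\in\partial F(\hat\X)$. The norm of $\nabla e$ is the standard measure of stationarity for weakly convex problems \cite{DD}.

\begin{theorem}\label{thm:acc}
In this setting, let Assumption \ref{a:f} hold and let $\X^{-1}=\X^0$. Choose $\mu^t\equiv\mu\ge\max\{L_f,36\gamma\}$ and $\theta_1^t=\theta_2^t\equiv1-\sqrt{\gamma/\mu}$. Then:
\begin{itemize}
\item[(i)] $\{\X^t\}$ has finite length, converges to a critical point $\X^\star$, and satisfies
\[
\sum_{t\ge1}\|\nabla e(\X^t)\|^2\le84\sqrt{\gamma\mu}\,\big(F(\X^0)-\inf F\big);
\]
\item[(ii)] if $\dist(0,\partial F(\X))^2\ge2m(F(\X)-F(\X^\star))$ near $\X^\star$ for some $m>0$, then
\[
\|\X^t-\X^\star\|\le C\Big(1+\frac{\sqrt{\gamma/\mu}}{32+42\gamma/m}\Big)^{-t/2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
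Let $\gamma\le L_f/36$, $\mu=L_f$ and $D=F(\X^0)-\inf F$. By (i), an iterate with $\|\nabla e\|<\epsilon$ appears within $84\sqrt{\gamma L_f}\,D\epsilon^{-2}+1$ steps. The parameters of \cite{Yu} need order $L_fD\epsilon^{-2}$ steps in the worst case. To see this, take the scalar problem $F(x)=\epsilon|x|+\frac{L_f}2\min\{x,0\}^2$ with $x^{-1}=x^0=D/\epsilon$ and $\epsilon$ small. While $x^t\ge x^0/2$ we have $e'(x^t)=\epsilon$. Since $\theta_1^t\le1/2$ and $\mu^t\ge L_f$, each of these steps has length at most $2\epsilon/L_f$.

The order $\sqrt{\gamma L_f}\,D\epsilon^{-2}$ is known, up to logarithms, for methods with inner loops \cite{CDHS,KMM}. It is also the order of the lower bound in \cite{ZG}, which concerns gradient norms of smooth functions. Here it is reached by one loop with constant parameters.
\end{remark}

\section{Examples of Nonconvergence}
\subsection{Penalties with Finite Slope}
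Fix $\mu>0$, $\theta_1=\theta\in(0,1]$ and $\theta_2=0$. Put $\ell=\mu(1-\theta)$ and choose $L_f\in(\ell,\ell+4\mu\theta)$. Consider the scalar problem with $\lambda=1$, $\rho_1(s)=\rho_2(s)=s$ and
\[
\rho'(s)=1+\ell\max\{2-s,0\},\qquad f(x)=\tfrac{L_f}2(x-1)^2-(1+\ell)x .
\]
The subproblem is strongly convex. For $u_t=x^t-1\in(-1,1)$ its optimality condition is
\[
u_{t+1}+u_{t-1}=2u_t\cos\phi,\qquad 2\cos\phi=2-\frac{L_f-\ell}{\mu\theta},\quad 0<\phi<\pi .
\]
So $x^t=1+\frac12\cos t\phi$ is a nonconvergent orbit. Taking $\theta=1$ shows that the range $\theta_1<1$ cannot be extended to its endpoint. Taking $\theta<1$ and $L_f\downarrow\ell$ shows that the factor $2$ in \eqref{const} cannot be increased.

\subsection{Penalties with Infinite Slope}
A semialgebraic $\rho$ satisfies $s\rho'(s)/\rho(s)\to p$ as $s\downarrow0$ for some $p\in(0,1]$, by its Puiseux expansion. We call $p$ its exponent.

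\begin{theorem}\label{thm:cycle}
Let $\rho$ and $\rho_1$ be semialgebraic, let $\rho$ have exponent $p$, and let $\rho_1'(0)=\infty$. Let $1-p/25\le\theta<1$, $n_3=1$ and $n_1=n_2\ge(1-\theta)^{-3}+4$. Suppose that $\nabla f$ vanishes at all diagonal matrices near $0$. Then there are arbitrarily large $\mu$ for which \eqref{alg}, with $\theta_1^t\equiv\theta$ and $\mu^t\equiv\mu$, has a nonconstant periodic orbit. Every subproblem along this orbit has a unique solution.

If $\rho=\rho_1=\rho_2=s^p$ for a real $p\in(0,1)$ and $\nabla f$ vanishes at all diagonal matrices, the same holds for every $\mu>0$.
\end{theorem}

The second statement applies to the completion model of \cite{Yu}, with $p=2/3$, when the observed entries are off the diagonal and equal to zero. The first includes $\rho(s)=s$, which is the reweighted nuclear norm method. The orbits start with $\X^{-1}\ne\X^0$.

\begin{corollary}\label{cor}
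Let $\rho=\rho_1=\rho_2$ be semialgebraic and satisfy Assumption \ref{a:rho}. The following are equivalent.
\begin{itemize}
\item[(a)] $\rho'(0)<\infty$.
\item[(b)] For every problem satisfying Assumption \ref{a:f} and all constant $\theta_1\in[0,1)$, $\theta_2\in[0,1]$, there is $\mu_0$ such that every sequence generated by \eqref{alg} with a constant $\mu\ge\mu_0$ converges.
\end{itemize}
\end{corollary}
\begin{proof}
For large $s$, the semialgebraic function $\rho''$ is defined, monotone and integrable, so it tends to $0$. Under (a), $\rho'$ is therefore globally Lipschitz, and \eqref{simple} gives (b). If (a) fails, apply Theorem \ref{thm:cycle} with $f(\X)=\max\{\|\X\|-1,0\}^2$.
\end{proof}

\section{Conclusion}
The bound $1/2$ is not the true limit of inertia for TNNR. For the penalties of \cite{Yu} the limit is $1$, and inertia near $1$ accelerates the method. For $s^p$ the limit, taken over all tensor sizes, lies between $1/2+\eta_p$ and $1-p/25$. We have not determined its exact value, and the constant $\eta_p$ from our proof is small and not optimized.

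\appendices
\section{Proof of Theorem \ref{thm:main}}
The proof rests on six lemmas, which the later appendices also use. Put
\begin{equation}\label{N}
\N^{t+1}=\mu^t(\W^t-\X^{t+1})=\mu^t(\theta_1^t\Delta_t-\Delta_{t+1})-\nabla f(\Z^t).
\end{equation}
Let $A=U\diag(x)V^*$ with $x=\sigma(A)$, and let $v\in(0,\infty]^r$ be finite on the support of $x$. We call $U\diag(m)V^*$ a \emph{$v$-normal} at $A$ if $m\in\mathbb R^r$ and $0\le m_i\le v_i$, with $m_i=v_i$ whenever $x_i>0$.

A $v$-normal can be \emph{converted} into a $v'$-normal: replace $m_i$ by $v_i'$ if $x_i>0$, and by $\min\{m_i,v_i'\}$ otherwise. This changes $m_i$ by at most $|v_i-v_i'|$, and not at all if $v_i'=\infty$.

For a fixed slice, we write $x^t$ for the singular values of that slice of $\X^t$. The first lemma is the usual thresholding formula \cite{ZGQ}, stated for all minimizers.

\begin{lemma}\label{l:prox}
The subproblem in \eqref{alg} has a solution. For any solution, each slice minimizes its own part of the objective over all complex matrices. It shares an ordered SVD with the slice $W$ of $\W^t$, and
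\[
x_i^{t+1}\in\operatorname*{argmin}_{u\ge0}\ \phi_i(u),\qquad \phi_i(u)=w_i(x^t)\rho(u)+\tfrac{\mu^t}2(u-\sigma_i(W))^2 .
\]
The slice of $\N^{t+1}$ is a $v$-normal at the slice of $\X^{t+1}$, with $v_i=w_i(x^t)\rho'(x_i^{t+1})$.
\end{lemma}
\begin{proof}
By von Neumann's inequality, the objective of a slice $A$ is at least $\sum_i\phi_i(\sigma_i(A))\ge\sum_i\min\phi_i$. The weights are nondecreasing in $i$. So $\phi_{i+1}-\phi_i$ is nondecreasing when both weights are finite, and an infinite weight gives the minimizer $0$. The smallest minimizers of the $\phi_i$ are therefore nonincreasing in $i$. Combined with the singular vectors of $W$, they attain the lower bound. Conjugate SVDs for conjugate slices, and real SVDs for real slices, give a real tensor. Thus every solution attains equality in both inequalities. The last claim is the first-order condition for $\phi_i$.
\end{proof}

\begin{lemma}\label{l:trace}
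Let $M$ be a $v$-normal at $A$, with $v$ finite and $x=\sigma(A)$. Suppose that $K\ge0$ and that $v_i+Kx_i$ is nonincreasing in $i$. Then for every $B$, with $y=\sigma(B)$,
\[
\re\ip M{B-A}\le\ip v{y-x}+\tfrac K2\big(\|B-A\|^2-\|y-x\|^2\big).
\]
\end{lemma}
\begin{proof}
The singular values of $M+KA$ are the numbers $m_i+Kx_i$ in some order, so $\sigma_i(M+KA)\le v_i+Kx_i$. Hence $\re\ip{M+KA}B\le\ip{v+Kx}y$. Now use $\ip MA=\ip vx$ and $2\ip xy-2\re\ip AB=\|B-A\|^2-\|y-x\|^2$.
\end{proof}

\begin{lemma}\label{l:sub}
At each slice $A$ of $\X$, choose a $q(\sigma(A))$-normal. Let $\tilde\N$ be the real part of the inverse DFT of these matrices. Then $\tilde\N\in\hat\partial R(\X)$. If $\ell<\infty$, then for all $\U$,
\[
R(\U)\ge R(\X)+\ip{\tilde\N}{\U-\X}-\tfrac12(\ell_0+\ell_1+\ell_2)\|\U-\X\|^2 .
\]
\end{lemma}
\begin{proof}
Fix a slice $A$ with normal $M$, and let $x=\sigma(A)$. Let $v_i=q_i(x)$ if this is finite, and $v_i=1+\max_jm_j$ otherwise. Equal entries of $x$ give equal entries of $v$, so Lemma \ref{l:trace} applies with a large $K$.

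For $y\ge0$ near $x$, the support of $y$ contains that of $x$. Concavity of $\Psi$ gives
\[
\Psi(y)-\Psi(x)\ge\sum_{i:\,y_i>0}q_i(y)(y_i-x_i)\ge\ip v{y-x}-o(\|y-x\|).
\]
The second inequality holds because $q_i$ is continuous with values in $(0,\infty]$, and $q_i(x)=\infty$ forces $x_i=0$. Thus $\re\ip M{B-A}\le\Psi(\sigma(B))-\Psi(x)+o(\|B-A\|)$, which proves the first claim.

If $\ell<\infty$, then $s\mapsto\Lambda\alpha(x)\psi'(s)$ is $(\ell_0+\ell_1)$-Lipschitz. Also $0<\psi'\le s_0s_1$, and $\alpha$ is $L_2\sqrt r\,s_0s_1$-Lipschitz. So $q=\nabla\Psi$ is $K$-Lipschitz with $K=\ell_0+\ell_1+\ell_2$, and Lemma \ref{l:trace} applies with this $K$. Combine it with $\Psi(y)-\Psi(x)\ge\ip{q(x)}{y-x}-\frac K2\|y-x\|^2$.
\end{proof}

We record the slack in the proximal step and in the reweighting:
\begin{align*}
Q_t&=R_t(\X^t)+\tfrac{\mu^t}2\|\X^t-\W^t\|^2-R_t(\X^{t+1})-\tfrac{\mu^t}2\|\X^{t+1}-\W^t\|^2,\\
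B_t&=R_t(\X^{t+1})-R_t(\X^t)-R(\X^{t+1})+R(\X^t).
\end{align*}
An index with infinite weight has $x_i^t=x_i^{t+1}=0$, so both are finite. Minimality gives $Q_t\ge0$. Concavity of $\rho_2$ and $\rho_1$ gives $B_t\ge0$.

\begin{lemma}\label{l:desc}
With $T_t=\frac{\mu^t}2d_{t+1}^2-Q_t-B_t$, we have
\begin{equation}\label{desc}
F(\X^{t+1})-F(\X^t)\le\mu^t\theta_1^t\ip{\Delta_t}{\Delta_{t+1}}-\mu^td_{t+1}^2+T_t
+\tfrac{L_f}2\|\Delta_{t+1}-\theta_2^t\Delta_t\|^2+\tfrac{l_f}2(\theta_2^td_t)^2 .
\end{equation}
If $\ell<\infty$, this also holds with $T_t=\frac\ell2d_{t+1}^2$. In all cases,
\begin{equation}\label{ab}
F(\X^{t+1})-F(\X^t)\le\tfrac12\big(b_td_t^2-a_td_{t+1}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{Rdesc}
R(\X^{t+1})-R(\X^t)\le\ip{\N^{t+1}}{\Delta_{t+1}}+T_t .
\end{equation}
For the first choice of $T_t$ this is an identity, obtained by expanding the squares in $Q_t$.

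For the second choice, let $A,A^+,N$ be corresponding slices of $\X^t,\X^{t+1},\N^{t+1}$. Put $g=\Lambda\alpha(x^t)\psi$ and $v_i=g'(x_i^{t+1})$. Then $|v_i-w_i(x^t)\rho'(x_i^{t+1})|\le\ell_1|x_i^{t+1}-x_i^t|$. So $N$ converts into a $v$-normal $M$ at $A^+$ with $\|M-N\|\le\ell_1\|A^+-A\|$. Let $K=\ell_0+\ell_1$, which is a Lipschitz constant of $g'$. Concavity of $\rho_2$ and Lemma \ref{l:trace} give
\begin{align*}
\Psi(x^{t+1})-\Psi(x^t)&\le\sum_i\big(g(x_i^{t+1})-g(x_i^t)\big)
\le\ip v{x^{t+1}-x^t}+\tfrac K2\|x^{t+1}-x^t\|^2\\
&\le\re\ip M{A^+-A}+\tfrac K2\|A^+-A\|^2
\le\re\ip N{A^+-A}+\tfrac\ell2\|A^+-A\|^2 .
\end{align*}
This proves \eqref{Rdesc}. Expanding $f$ at $\Z^t$ gives
\[
f(\X^{t+1})-f(\X^t)\le\ip{\nabla f(\Z^t)}{\Delta_{t+1}}+\tfrac{L_f}2\|\X^{t+1}-\Z^t\|^2+\tfrac{l_f}2\|\X^t-\Z^t\|^2 .
\]
Add \eqref{Rdesc} and use \eqref{N} to obtain \eqref{desc}. For \eqref{ab}, expand the square and use $2|\ip{\Delta_t}{\Delta_{t+1}}|\le d_t^2+d_{t+1}^2$.
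\end{proof}

\begin{lemma}\label{l:err}
If $\{\X^t\}$ is bounded and $d_t\to0$, then $\dist(0,\partial F(\X^{t+1}))\le C(d_t+d_{t+1})$ for large $t$.
\end{lemma}
\begin{proof}
Fix a slice. The arguments of $\rho_0,\rho_1,\rho_2$ are $x_i^t$, $\rho(x_i^t)$ and $\sum_i\psi(x_i^t)$. We claim that if $\rho_j'(0)=\infty$, then the arguments of $\rho_j$ eventually lie in a set $\{0\}\cup[c,C]$.

By \eqref{N}, $\N^{t+1}$ is bounded. So $\alpha(x^t)\beta_i(x^t)\rho'(x_i^{t+1})\le C$ whenever $x_i^{t+1}>0$. Each factor is bounded below by a positive constant, so each is then bounded above. This proves the claim for $j=0$. If $\rho_1'(0)=\infty$, a zero singular value has infinite weight and stays zero. Hence either $x_i^t=0$ eventually, or $x_i^{t+1}>0$ for all $t$ and $\beta_i(x^t)$ is bounded. This proves the claim for $j=1$. The same argument with $i=1$ and $\alpha$ proves it for $j=2$.

Each $\rho_j$ is thus Lipschitz on the eventual range of its arguments. So consecutive arguments differ by $O(d_{t+1})$. When $\rho_j'(0)=\infty$, they are eventually both zero or both in $[c,C]$. Therefore, for large $t$ and every $i$ with $q_i(x^{t+1})<\infty$,
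\[
|w_i(x^{t+1})-w_i(x^t)|\,\rho'(x_i^{t+1})\le Cd_{t+1}.
\]
Convert the slices of $\N^{t+1}$ into $q(x^{t+1})$-normals. Lemma \ref{l:sub} gives $\tilde\N\in\hat\partial R(\X^{t+1})$ with $\|\tilde\N-\N^{t+1}\|\le Cd_{t+1}$. By \eqref{N}, the subgradient $\tilde\N+\nabla f(\X^{t+1})$ has norm at most $C(d_t+d_{t+1})$.
\end{proof}

The last lemma adapts the standard KL argument \cite{BST}.

\begin{lemma}\label{l:KL}
Let Assumption \ref{a:f} hold. Suppose there are numbers $E_t$ and $z_t\ge0$ such that, with $\zeta_t=z_{t-1}+z_{t-2}+z_{t-3}$ and for all large $t$,
\[
E_t-E_{t+1}\ge cz_t^2,\qquad 0\le E_t-F(\X^t)\le C\zeta_t^2,\qquad d_{t-1}+d_t\le C\zeta_t .
\]
Then $\sum_td_t<\infty$, and $\X^t$ converges to a critical point.
\end{lemma}
\begin{proof}
By coercivity, $\{\X^t\}$ is bounded and $E_t$ eventually decreases to a finite limit $F^\star$. Hence $z_t\to0$ and $F(\X^t)\to F^\star$. Lemma \ref{l:err} gives $\dist(0,\partial F(\X^t))\le C\zeta_t$. So all accumulation points are critical and have value $F^\star$.

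Put $h_t=E_t-F^\star$. If $h_t=0$ for some large $t$, then $z_t$ vanishes from then on and we are done. Otherwise let $\chi(s)=2\varphi(s/2)+2\sqrt s$, with $\varphi$ from \eqref{KL} for the set of accumulation points. If $F(\X^t)-F^\star\ge h_t/2$, then \eqref{KL} gives $C\zeta_t\varphi'(h_t/2)\ge1$. If not, then $C\zeta_t^2\ge h_t/2$. In both cases $C\zeta_t\chi'(h_t)\ge1$. Concavity of $\chi$ now gives $z_t^2\le C\zeta_t(\chi(h_t)-\chi(h_{t+1}))$, and so
\[
z_t\le\zeta_t/6+C\big(\chi(h_t)-\chi(h_{t+1})\big).
\]
Summation shows that $\sum_tz_t<\infty$, and hence $\sum_td_t<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{ab} and Assumption \ref{a:par}, Lemma \ref{l:KL} applies with $E_t=F(\X^t)+b_td_t^2/2$ and $z_t=d_{t+1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:power}}
In this appendix the constants $c,C$ depend only on $p$. If $\rho_1=\rho_2=s^p$, zero singular values have infinite weights. The rank of each slice is then nonincreasing, and we take $t$ so large that it is constant.

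Fix a slice. Write $x=x^t$ and $y=x^{t-1}$, and let $j$ be the number of positive entries of $x$. Slices with $j=0$ contribute nothing to the two lemmas below. For $i\le j$ put
\[
\pi_i=w_i(y)\rho'(x_i)/\mu,\qquad \tilde\pi_i=w_i(x)\rho'(x_i)/\mu .
\]
Both are nondecreasing in $i$. Comparing $x_i$ with $0$ in Lemma \ref{l:prox} gives $\pi_ix_i/p+\pi_i^2/2\le(x_i+\pi_i)^2/2$. This is the familiar jump of $p$-thresholding \cite{MS}:
\begin{equation}\label{jump}
\pi_i\le\kappa x_i,\qquad \kappa=\frac p{2(1-p)} .
\end{equation}

The first lemma bounds the change of weights by the reweighting slack.

\begin{lemma}\label{l:w}
Let $B=\sum_iw_i(y)(\rho(x_i)-\rho(y_i))-\Psi(x)+\Psi(y)$, so that $B_{t-1}$ is the average of $B$ over the slices. Then
\[
\|\tilde\pi-\pi\|\le\tfrac18\|x-y\|+C\sqrt{B/\mu}.
\]
\end{lemma}
\begin{proof}
If $\rho_1=\rho_2=s$, then $\tilde\pi=\pi$. So let $\rho_1=\rho_2=s^p$. Put $G(x)=\sum_{i\le j}x_i^{p^2}$. Then $\tilde\pi_i=ab_i\pi_i$, where
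\[
a=\big(G(y)/G(x)\big)^{1-p},\qquad b_i=(y_i/x_i)^{p-p^2}.
\]
Let $h(s)=p+(1-p)s^{1/(1-p)}-s$. This function is strictly convex, with $h(1)=h'(1)=0<h''(1)$. For $u,v>0$,
\[
u^p+pu^{p-1}(v-u)-v^p=u^{p-1}v\,h\big((u/v)^{1-p}\big).
\]
Apply this identity to $\rho_2$ and to $\rho_1$, and then use \eqref{jump}:
\begin{equation}\label{B}
\frac B\mu=\sum_{i\le j}\pi_ix_i\Big(\frac{b_ih(a)}{p^3}+\frac{h(b_i)}{p^2}\Big)
\ge\frac1\kappa\sum_{i\le j}\pi_i^2\big(b_ih(a)+h(b_i)\big).
\end{equation}
We now choose $K'\ge K\ge1$, depending only on $p$.

\emph{Case $a>K$.} Let $M_x=(G(x)/j)^{1/p^2}$, define $M_y$ likewise, and put $\xi=M_x/M_y$. Then $a=\xi^{p^3-p^2}$, so $\xi$ is small when $K$ is large. Since $x_j\le M_x$ and $y_j\le M_y$, \eqref{jump} gives
\[
\pi_j\le\kappa M_y\xi,\qquad
\tilde\pi_j\le\kappa a\,x_j^{1-p+p^2}y_j^{p-p^2}\le\kappa M_y\xi^{1-p+p^3}.
\]
Hence $\|\tilde\pi-\pi\|\le\kappa\sqrt j\,M_y\xi^{1-p+p^3}$. Subadditivity of $s^{p^2}$ and the power mean inequality give
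\[
M_y^{p^2}(1-\xi^{p^2})\le\frac1j\sum_{i\le j}|y_i-x_i|^{p^2}\le\big(\|x-y\|/\sqrt j\big)^{p^2}.
\]
For $K$ large, these two bounds give $\|\tilde\pi-\pi\|\le\frac18\|x-y\|$.

\emph{Case $a\le K$.} If $b_i>K'$, then $|\tilde\pi_i-\pi_i|\le Kb_i\pi_i\le\kappa Ky_i(x_i/y_i)^{1-p+p^2}$. For $K'$ large the ratio $x_i/y_i$ is small, and this is at most $\frac18(y_i-x_i)$. For the other indices, use $h(s)\ge c(s-1)^2$ on $[0,K']$:
\[
(ab_i-1)^2\le2b_i^2(a-1)^2+2(b_i-1)^2\le C\big(b_ih(a)+h(b_i)\big).
\]
By \eqref{B}, these indices contribute at most $CB/\mu$ to $\|\tilde\pi-\pi\|^2$.
\end{proof}

Let $P_t$ and $P_t'$ be the orthogonal projections onto the column and row spaces of the slices of $\X^t$. They act on tensors slice by slice.

\begin{lemma}\label{l:tan}
Both $\|P_t(\W^t-\W^{t-1})\|$ and $\|(\W^t-\W^{t-1})P_t'\|$ are at most
\[
C\sqrt{Q_t/\mu}+C\sqrt{B_{t-1}/\mu}+d_t/8 .
\]
\end{lemma}
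\begin{proof}
By transposition it suffices to treat $P_t$. Let $A,W,W^-$ be corresponding slices of $\X^t,\W^t,\W^{t-1}$. By Lemma \ref{l:prox}, there is an SVD $A=\sum_{i\le j}x_iu_iv_i^*$ with $(W^-)^*u_i=(x_i+\pi_i)v_i$.

Let $g_i$ minimize the $1$-strongly convex function $J_i(g)=\tilde\pi_i\|g\|+\frac12\|g-W^*u_i\|^2$. Put $\tilde A=\sum_{i\le j}u_ig_i^*$, which has rank at most $j$. By Mirsky's theorem, $\sum_{i=l}^j\sigma_i(\tilde A)\le\sum_{i=l}^j\|g_i\|$ for each $l\le j$. Since $\tilde\pi$ is positive and nondecreasing, summation by parts gives $\sum_i\tilde\pi_i\sigma_i(\tilde A)\le\sum_i\tilde\pi_i\|g_i\|$.

Let $J$ be the objective of this slice at step $t$, divided by $\mu$. Concavity of $\rho$ and the last inequality give
\[
J(A)-\min J\ge J(A)-J(\tilde A)\ge\sum_{i\le j}\big(J_i(x_iv_i)-J_i(g_i)\big)\ge\frac12\sum_{i\le j}\|g_i-x_iv_i\|^2 .
\]
The average of the left side over the slices is $Q_t/\mu$.

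Optimality of $g_i$ gives $W^*u_i=g_i+\tilde\pi_i\hat g_i$, where $\|\hat g_i\|\le1$, and $\hat g_i=g_i/\|g_i\|$ if $g_i\ne0$. Whether or not $g_i=0$, we have $x_i\|\hat g_i-v_i\|\le2\|g_i-x_iv_i\|$. Moreover,
\[
(W-W^-)^*u_i=(g_i-x_iv_i)+\pi_i(\hat g_i-v_i)+(\tilde\pi_i-\pi_i)\hat g_i .
\]
By \eqref{jump}, this vector has norm at most $(1+2\kappa)\|g_i-x_iv_i\|+|\tilde\pi_i-\pi_i|$. Take the Euclidean norm over $i$ and the quadratic mean over the slices, and apply Lemma \ref{l:w}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Put $\omega=|\theta_1-\frac12|+L_f/\mu$, and suppose first that $\omega\le1/24$. Define $z_t\ge0$ by
\[
z_t^2=\tfrac14\|\Delta_{t+1}-\Delta_t\|^2+(Q_t+B_t)/\mu ,
\]
and let $\zeta_t$ be as in Lemma \ref{l:KL}. In particular $|d_{t+1}-d_t|\le2z_t$. From \eqref{desc},
\begin{equation}\label{half}
\frac{F(\X^{t+1})-F(\X^t)}\mu\le\frac{d_t^2-d_{t+1}^2}4-z_t^2+2\omega(d_t^2+d_{t+1}^2).
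\end{equation}

We show that the $z_t$ control the steps. By \eqref{alg},
\[
\|\W^t-\W^{t-1}-\Delta_t\|\le\|\Delta_t-\Delta_{t-1}\|+\omega(2d_t+d_{t-1})\le Cz_{t-1}+d_t/8 .
\]
Together with Lemma \ref{l:tan}, this gives
\[
\max\{\|P_t\Delta_t\|,\|\Delta_tP_t'\|\}\le C(z_t+z_{t-1})+d_t/4 .
\]
Now $(I-P_t)\X^t=0$ and $\X^{t-1}(I-P_{t-1}')=0$. Hence $(I-P_t)\Delta_t(I-P_{t-1}')=0$, and
\[
d_t\le\|P_t\Delta_t\|+\|\Delta_tP_{t-1}'\|
\le\|P_t\Delta_t\|+\|\Delta_{t-1}P_{t-1}'\|+2z_{t-1}\le C\zeta_{t+1}+d_t/2 .
\]
Thus $d_t+d_{t+1}\le C_p\zeta_{t+1}$ for large $t$, where $C_p\ge1$ depends only on $p$.

Set $\eta_p=1/(96C_p^2)$. If $\theta_1\ge\frac12-3\eta_p$, then $\omega\le4\eta_p\le1/24$. The last term of \eqref{half} is then at most $(z_t^2+z_{t-1}^2+z_{t-2}^2)/4$. So
\[
E_t=F(\X^t)+\tfrac\mu4\big(d_t^2+2z_{t-1}^2+z_{t-2}^2\big)
\]
satisfies $E_t-E_{t+1}\ge\mu z_t^2/4$ for large $t$, and Lemma \ref{l:KL} applies.

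If $\theta_1<\frac12-3\eta_p$, the right side of \eqref{simple} with $\theta=\theta_1$ is at least $6\eta_p\mu-5L_f>0$. Theorem \ref{thm:main} then applies.
\end{proof}

\section{Proof of Theorem \ref{thm:acc}}
We add a Moreau envelope with a velocity correction to the energy. Mai and Johansson \cite{MJ} used a potential of this kind for stochastic momentum methods.

Put $\tau=\sqrt{\gamma/\mu}\le1/6$ and $\theta=1-\tau$. Define
\[
K_t=\mu d_t^2,\qquad \D_t=\X^t-\hat\X^t,\qquad \Gamma_t=F(\X^t)-e(\X^t),\qquad S_t=2\Gamma_t+K_t .
\]
The problem defining $e$ is $\gamma$-strongly convex. Hence
\begin{equation}\label{D}
\gamma\|\D_t\|^2\le2\Gamma_t,\qquad \|\nabla e(\X^t)\|^2\le4\gamma S_t .
\end{equation}
Monotonicity of $\partial F+\gamma I$ gives $2\ip{\X-\U}{\hat\X-\hat\U}\ge\|\hat\X-\hat\U\|^2$. So $\X\mapsto\X-\hat\X$ is nonexpansive, and $\nabla e$ is $2\gamma$-Lipschitz.

\begin{lemma}\label{l:G}
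The tensor $\G=\mu(\theta\Delta_t-\Delta_{t+1})$ satisfies $\ip\G{\D_{t+1}}\ge\Gamma_{t+1}-\frac32(K_t+K_{t+1})$.
\end{lemma}
\begin{proof}
The map $x\mapsto s_0w(x)$ is $(\ell_1+\ell_2)$-Lipschitz. So $\N^{t+1}$ converts into a tensor $\tilde\N$ as in Lemma \ref{l:sub}, with $\|\tilde\N-\N^{t+1}\|\le(\ell_1+\ell_2)d_{t+1}$.

Put $\U=\hat\X^{t+1}$, $\delta=\|\D_{t+1}\|$ and $s=d_t+d_{t+1}\ge\|\X^{t+1}-\Z^t\|$. Lemma \ref{l:sub} and the expansion of $f$ at $\Z^t$ give
\begin{align*}
R(\U)&\ge R(\X^{t+1})-\ip{\N^{t+1}}{\D_{t+1}}-\tfrac12(\gamma-l_f)(\delta+s)^2,\\
f(\U)&\ge f(\X^{t+1})-\ip{\nabla f(\Z^t)}{\D_{t+1}}-\tfrac12\mu s^2-\tfrac12l_f(\delta+s)^2 .
\end{align*}
By \eqref{N}, $\G=\N^{t+1}+\nabla f(\Z^t)$. Add the two lines and use $e(\X^{t+1})=F(\U)+\gamma\delta^2$. This gives $\ip\G{\D_{t+1}}\ge\Gamma_{t+1}-(\mu/2+\gamma)s^2$. Finally, $(\mu/2+\gamma)s^2\le(1+2\tau^2)(K_t+K_{t+1})$.
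\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
(i) Since $\mu$ is also a Lipschitz constant of $\nabla f$, we may take $L_f=\mu$. We have $\ell\le3\tau^2\mu$ and $l_f\le\tau^2\mu$. Therefore
\[
a_t=\mu-\ell\ge\mu(\theta+\tau/2),\qquad b_t=(\mu+l_f)\theta^2\le\mu(\theta-\tau/2).
\]
Theorem \ref{thm:main} gives finite length and convergence. By \eqref{ab}, $E_t=F(\X^t)+\theta K_t/2$ satisfies
\[
E_{t+1}-E_t\le-\tfrac\tau4(K_t+K_{t+1}).
\]
Let $J_t=e(\X^t)+\frac\theta\tau\ip{\nabla e(\X^t)}{\Delta_t}$. The Lipschitz bound for $\nabla e$ and Lemma \ref{l:G} give
\begin{align*}
J_{t+1}-J_t&\le\tfrac1\tau\ip{\nabla e(\X^{t+1})}{\Delta_{t+1}-\theta\Delta_t}+\gamma d_{t+1}^2+\tfrac{2\gamma\theta}\tau d_td_{t+1}\\
&\le-2\tau\ip\G{\D_{t+1}}+\tau(K_t+K_{t+1})\le-2\tau\Gamma_{t+1}+4\tau(K_t+K_{t+1}).
\end{align*}
Also $|J_t-e(\X^t)|\le\gamma\|\D_t\|^2+K_t\le S_t$. Hence $V_t=J_t+20E_t$ satisfies
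\begin{equation}\label{V}
V_{t+1}\le V_t-\tau S_{t+1},\qquad 21e(\X^t)\le V_t\le21e(\X^t)+11S_t .
\end{equation}
Since $V_0\le21F(\X^0)$ and $e\ge\inf F$, we get $\sum_{t\ge1}S_t\le21(F(\X^0)-\inf F)/\tau$. Now apply \eqref{D}.

(ii) Put $F^\star=F(\X^\star)$. Since $S_t\to0$, we have $\hat\X^t\to\X^\star$, and $v_t=V_t-21F^\star$ decreases to $0$. For large $t$, the hypothesis at $\hat\X^t$ and \eqref{D} give
\[
e(\X^t)-F^\star\le\frac{\|\nabla e(\X^t)\|^2}{2m}+\gamma\|\D_t\|^2\le(1+2\gamma/m)S_t .
\]
So $v_t\le(32+42\gamma/m)S_t$. By \eqref{V}, $v_{t+1}\big(1+\tau/(32+42\gamma/m)\big)\le v_t$. Finally, $d_{t+1}\le\sqrt{v_t/(\mu\tau)}$, and summing this geometric tail proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:cycle}}
We build a scalar periodic sequence and place all its shifts on a diagonal. The singular values, and hence the weights, are then constant in time. Cyclic shifts are also used to symmetrize heavy-ball cycles in \cite{GTD}. Put $\varepsilon=1-\theta\le p/25\le0.04$.

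\begin{lemma}\label{l:shoot}
Let $\nu:\mathbb R\to[\varepsilon,2]$ be nonincreasing and $4$-Lipschitz, with $\nu(1)=1$. For $0<A\le2\varepsilon$, define $x_t=x_t(A)$ by
\begin{equation}\label{rec}
x_{-1}=-1,\qquad x_0=0,\qquad x_{t+1}+A\nu(x_{t+1})=(1+\theta)x_t-\theta x_{t-1}.
\end{equation}
There are such an $A$ and an integer $M\le\varepsilon^{-3}/2+1$ for which
\[
0.8\le x_1<1,\qquad 1<x_t<1/\varepsilon\ \ (2\le t<M),\qquad x_M=1,\qquad |(1+\theta)x_M-\theta x_{M-1}|<\theta .
\]
\end{lemma}
\begin{proof}
The map $x\mapsto x+A\nu(x)$ is an increasing bijection, so $x_t(A)$ is well defined and continuous in $A$. Put $\delta_t=x_t-x_{t-1}$ and $g_t=\theta+\dots+\theta^t<1/\varepsilon$. Then
\begin{equation}\label{sum}
\delta_{t+1}=\theta\delta_t-A\nu(x_{t+1}),\qquad
x_t=g_t-A\sum_{i=1}^t(1+\theta+\dots+\theta^{t-i})\nu(x_i).
\end{equation}
Since $A\nu\le0.16$, the numbers $\delta_1,\dots,\delta_4$ are at least $0.8,0.6,0.4,0.2$, respectively. So $0.8\le x_1<1$ and $x_2,x_3,x_4\ge1.4$. By induction, $\delta_t>-2$ as long as $x_2,\dots,x_t\ge1$.

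Both $x_t$ and $\delta_t$ are nonincreasing in $A$. Indeed, if this holds at time $t$, then \eqref{rec} gives it for $x_{t+1}$, and \eqref{sum} then gives it for $\delta_{t+1}$.

Let $A_1=\varepsilon/\theta$ and $A_2=2\varepsilon$. By \eqref{sum}, $x_t(A_2)<1/\varepsilon-2\varepsilon^2t$. So there is a first $M\ge2$ with $x_M(A_2)\le1$, and $5\le M\le\varepsilon^{-3}/2+1$. Moreover $x_M(A_2)>1-2\theta-4\varepsilon>-1.1$ and $g_M>4.4$. Put $\xi=A_1/A_2<0.53$. Monotonicity gives $A_1\nu(x_i(A_1))\le\xi A_2\nu(x_i(A_2))$. Hence, by \eqref{sum},
\[
x_M(A_1)\ge(1-\xi)g_M+\xi x_M(A_2)>0.47\cdot4.4-0.53\cdot1.1>1 .
\]
So $x_M(A)=1$ for some $A\in(A_1,A_2]$. For this $A$ we have $x_t\ge x_t(A_2)>1$ when $2\le t<M$.

Once $\delta_t$ is nonpositive, it stays so. Thus $\delta_{M-1}>0$ would give $x_M\ge x_2-A>1$, which is false. Hence $\delta_{M-1}\le0$, and $-2<\delta_M\le-A<-\varepsilon/\theta$. This gives $|1+\theta\delta_M|<\theta$, which is the last claim.
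\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
The functions $s\rho'(s)$ and $s\psi'(s)$ are semialgebraic and positive. By concavity they tend to $0$ as $s\downarrow0$, so they are nondecreasing near $0$. Choose $a>0$ so small that on $(0,2a/\varepsilon]$ both are nondecreasing and
\begin{equation}\label{el}
\rho(s)<(1+1/p)\,s\rho'(s).
\end{equation}
Let $\nu(x)=\psi'(ax)/\psi'(a)$ on $[1/2,1/\varepsilon]$, extended continuously by constants. On this interval $\nu$ is nonincreasing and $x\nu(x)$ is nondecreasing. So $\nu$ satisfies the hypotheses of Lemma \ref{l:shoot}.

Take $A$, $M$ and $x_0,\dots,x_M$ from that lemma. Extend this finite sequence to all integers by $x_{t+M+1}=-x_t$. This agrees with $x_{-1}=-1$. Define
\[
\X^t=a\diag(x_{t+1},\dots,x_{t+2M+2},0,\dots,0),\qquad
\alpha=\rho_2'\Big(2\sum_{i=1}^M\psi(ax_i)\Big),\qquad \mu=\frac{\lambda\alpha\psi'(a)}{aA}.
\]
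As $a\downarrow0$, the numbers $\alpha$ and $\psi'(a)$ stay bounded away from $0$, so $\mu\to\infty$. For small $a$ we also have $\nabla f(\Z^t)=0$. It remains to show that $\X^{t+1}$ is the unique solution of the subproblem.

Put $y_i=(1+\theta)x_{i-1}-\theta x_{i-2}$. Then $\W^t$ is diagonal, with the entry $ay_i$ where $\X^{t+1}$ has $ax_i$. If $x_i\ne0$, then $y_i$ has the sign of $x_i$, and
\[
|y_i|=|x_i|+A\nu(|x_i|)\ge x_1+A\nu(x_1)=\theta .
\]
If $x_i=0$, then $|y_i|<\theta$ by Lemma \ref{l:shoot}. So the $2M$ largest singular values of $\W^t$ belong to the nonzero entries of $\X^{t+1}$, in the same order. Since $\X^t$ has the same singular values as $\X^{t+1}$, the weight paired with $a|y_i|$ is $\lambda\alpha\rho_1'(\rho(a|x_i|))$. All other weights are infinite.

Fix $i$ with $x_i\ne0$. Put $u_0=a|x_i|$ and $\pi=aA\nu(|x_i|)$. Since $|x_i|\ge0.8$ and $\nu(|x_i|)\le1.25$, we have $\pi\le pu_0/8$. By the choice of $\mu$, the scalar problem of Lemma \ref{l:prox}, divided by $\mu$, is to minimize
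\[
\phi(u)=\frac{\pi\rho(u)}{\rho'(u_0)}+\frac12(u-u_0-\pi)^2 .
\]
We have $\phi(u)-\phi(u_0)=\frac12(u-u_0)^2-H(u)$, where
\[
H(u)=\frac\pi{\rho'(u_0)}\big(\rho(u_0)+\rho'(u_0)(u-u_0)-\rho(u)\big).
\]
We consider three ranges of $u$.
\begin{itemize}
\item On $[0,u_0/2]$, concavity and \eqref{el} give $H(u)\le H(0)<\pi u_0/p\le u_0^2/8\le\frac12(u-u_0)^2$.
\item On $[u_0/2,2u_0]$, monotonicity of $\rho'$ and $s\rho'(s)$ gives $|\rho'(u)-\rho'(u_0)|\le2\rho'(u_0)|u-u_0|/u_0$. Hence $H(u)\le(\pi/u_0)(u-u_0)^2\le\frac18(u-u_0)^2$.
\item On $[2u_0,\infty)$, the function $\phi$ is increasing.
\end{itemize}
So $u_0$ is the unique minimizer. Equal singular values of $\W^t$ are sent to equal values, and zero is sent to zero. The solution therefore does not depend on the choice of SVD. By Lemma \ref{l:prox}, it is unique and equals $\X^{t+1}$.

If $\rho=\rho_1=\rho_2=s^p$, the two monotonicity conditions and \eqref{el} hold for every $a>0$. Moreover $\nu$, $A$ and $M$ do not depend on $a$. Then $\mu$ is a constant multiple of $a^{p^3-2}$, so it takes every positive value.
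\end{proof}

\end{document}
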